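# Limits of Robust Calculation of Index-$k$ Saddle Points: A Trichotomy for Memoryless Isotropic Search Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many saddle search methods, including iterative proximal minimization with a large Euclidean penalty, follow a dynamics $\dot x=-M(\nabla^2V)\nabla V$. We ask whether some choice of $M$ is as robust as gradient descent. We allow every rotation-equivariant $M$ that is locally Lipschitz and nonzero on matrices with distinct eigenvalues, and invertible almost everywhere. In dimension $d\ge3$ we prove that at least one of three alternatives holds. The first is that a fixed combination of $V$ and $|\nabla V|^2$ never increases. The second is that $M$ belongs, up to speed, to an explicit $d$-parameter family. The third is that every landscape has a $C^1$-small perturbation, with the same critical points, on which all but an arbitrarily small fraction of the noncritical starting points in a given bounded region lie in traps containing no critical point. The third alternative holds whenever the linearly stable critical points are exactly those of one index $k$ with $0<k<d$. The traps persist under $C^2$ perturbations and contain no eigenvalue crossing. Within this class, an index can be selected without such traps if and only if $k=0$, $k=d$ or $d=2$.

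**Key words.** saddle point, Morse index, iterative proximal minimization, best response, global convergence, spurious attractor

## 1. Introduction

Saddle points of prescribed Morse index describe transitions on an energy landscape. They are commonly computed by moving a single point under a force modified by the local Hessian. Examples are the dimer method [10], the gentlest ascent dynamics (GAD) [4], high-index saddle dynamics [18] and the iterative minimization formulation [5]. These methods converge locally, but they lack the global reliability of gradient descent.

Gu, Zhang and Zhou [8] recast iterative minimization as a game between players choosing a position and players choosing directions. They added a super-quadratic penalty to one cost function, related the Nash equilibria to the saddle points, and observed larger basins of attraction. This suggests a design problem: can the costs be chosen so that the play is never caught away from the desired saddles?

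The closest earlier results concern particular methods. Gould, Ortner and Packwood [6] found cycling for a dimer method with line search. Levitt and Ortner [12] showed that idealized dimer and GAD dynamics can be captured near points where the two lowest Hessian eigenvalues cross. They suggested that a globally convergent walker-type method might be impossible. Their examples leave open whether a different rule, for instance one that is continuous across crossings, could succeed. Recent work on fixed index, such as the cubic regularization method of Du and Shi [3], gives local convergence. Impossibility theorems for whole classes of algorithms are known for polynomial root finding [14] and uncoupled game dynamics [9]. Chen, Cui, Kim and Tang [2] prove one for degenerate local minimax points.

We answer the design problem for rules that are memoryless, isotropic and linear in the force, under a mild nondegeneracy assumption. For $d\ge3$, any such rule that selects an index $0<k<d$ has traps without critical points. These traps can fill almost all of a bounded region of any landscape, after a perturbation that is small in energy and force. Eigenvalue crossings play no role. The result follows from a trichotomy for all rules in the class. Among the rules that attract every index-$k$ saddle, the possible exceptions are those that decrease $|\nabla V|$, which do not distinguish indices, and Branin's global Newton flow [1, 15], which distinguishes only their parity.

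The proof treats the Hessian along a trajectory as a control. We construct a path of Hessians that contracts all transverse directions, close it into an embedded loop, and extend the data on the loop to a potential. The closing step uses positive weights as in one-dimensional convex integration [7]. The insertion of small traps recalls Wilson's plugs [16], although here only the potential may be changed, and not the vector field itself.

The paper is organized as follows. Section 2 fixes notation and reviews iterative proximal minimization. Section 3 derives the class of dynamics from the game. Section 4 states and proves the main results. Section 5 applies them to specific methods, and Section 6 concludes.

## 2. Background

### 2.1. Saddle point and Morse index

Potentials $V:\mathbb R^d\to\mathbb R$ are smooth, and $d\geq2$. A critical point has index $k$ if its Hessian is nonsingular and has exactly $k$ negative eigenvalues. We use the same term for the matrix.

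**Notations:**

1. $\mathcal S$ is the set of symmetric $d\times d$ matrices with distinct eigenvalues.
2. $\Lambda=\{\lambda\in\mathbb R^d:\lambda_1<\dots<\lambda_d\}$, and $\lambda(H)\in\Lambda$ lists the eigenvalues of $H\in\mathcal S$.
3. $\Pi_k(H)$ is the orthogonal projector onto the eigenvectors of $\lambda_1,\dots,\lambda_k$.
4. $\sigma_1,\dots,\sigma_d$ are the elementary symmetric polynomials, and $\operatorname{adj}H$ is the adjugate of $H$.
5. $e_1,\dots,e_d$ is the standard basis, $e=e_1$, and $B_r$ is the open ball of radius $r$ about the origin.

### 2.2. Review of iterative proximal minimization

Let $\alpha+\beta>1$ and $\Pi=\Pi_k(\nabla^2V(x))$. The auxiliary function of [5] is

$$W(y;x)=(1-\alpha)V(y)+\alpha V\big(y-\Pi(y-x)\big)-\beta V\big(x+\Pi(y-x)\big).$$

Iterative proximal minimization (IPM) [8], with a Euclidean penalty of order $p>2$, is the iteration

$$x_{n+1}\in\operatorname*{argmin}_{y}\ W(y;x_n)+\rho|y-x_n|^p. \tag{2.1}$$

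The gradient of this cost at $y=x$ is

$$\big(I-(\alpha+\beta)\Pi\big)\nabla V(x). \tag{2.2}$$

## 3. Game theory interpretation: walkers and traps

In the game of [8], the direction players respond to the Hessian. Their response determines the matrix in (2.2), and the position player then reduces its cost. Suppose we change the costs, add direction players, or let them use mixed strategies. As long as their response depends only on the current Hessian and the position player's cost gradient is linear in the force, small steps follow

$$\dot x=X_V(x):=-M(\nabla^2V(x))\nabla V(x). \tag{3.1}$$

We therefore work with $M$ directly.

**Assumption 1.** The map $M:\mathcal S\to\mathbb R^{d\times d}$ satisfies:

- (a) $M(QHQ^\top)=QM(H)Q^\top$ for all $Q\in O(d)$;
- (b) $M$ is locally Lipschitz;
- (c) $M(H)\ne0$ for every $H$, and $\det M(H)\neq0$ for almost every $H$.

We call such an $M$ a *walker*. Nothing is assumed at eigenvalue crossings. By (a), a diagonal $H$ has an image that commutes with all coordinate reflections. Hence there is a locally Lipschitz $m:\Lambda\to\mathbb R^d\setminus\{0\}$ with

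$$M\big(Q\operatorname{diag}(\lambda)Q^\top\big)=Q\operatorname{diag}(m(\lambda))Q^\top .$$

**Definition 1.** A walker *attracts* $H\in\mathcal S$ if $\lambda_im_i(\lambda)>0$ for all $i$, where $\lambda=\lambda(H)$. This means that critical points with Hessian $H$ are linearly stable for (3.1). The walker *selects index $k$* if it attracts exactly the matrices in $\mathcal S$ of index $k$.

**Definition 2.** A *trap* for $V$ is a compact set $D$, the closure of a nonempty open set with smooth boundary, such that $\nabla^2V\in\mathcal S$ on $D$ and $X_V\cdot n<0$ on $\partial D$. Here $n$ is the outer normal. A trap is *spurious* if it contains no critical point of $V$.

Trajectories that enter a trap never leave it. Since the defining conditions are open, a spurious trap for $V$ is also one for every potential sufficiently close to $V$ in $C^2(D)$. Multiplying $X_V$ by a positive function does not change its traps.

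## 4. The trichotomy and its proof

### 4.1. Main results

**Theorem 1.** Let $d\ge3$ and let $M$ satisfy Assumption 1. At least one of the following holds.

**(I)** There is $(\gamma_0,\gamma_1)\neq(0,0)$ such that $(\gamma_0I+\gamma_1H)M(H)\succeq0$ for all $H\in\mathcal S$. Thus $\gamma_0V+\frac12\gamma_1|\nabla V|^2$ is nonincreasing along (3.1) for every $V$.

**(II)** There are a nonzero polynomial $P=\sum_{q=1}^dc_q\sigma_q$ and a continuous $\mu>0$ such that $m=\mu\nabla P$ on $\Lambda$.

**(III)** For every $\delta>0$ there is $C_\delta$ with the following property. Let $V_0$ be any potential, $O$ any bounded open set containing no critical point of $V_0$, and $\eta>0$. Then there is a potential $V$ such that:

- $V-V_0$ has compact support in $O$, and $\|V-V_0\|_{C^1}<\eta$;
- $\sup_O|\nabla^2V|\le C_\delta(1+\sup_O|\nabla^2V_0|)$;
- $V$ has no critical point in $O$;
- $O$ contains finitely many disjoint traps for $V$ of total volume at least $(1-\delta)|O|$.

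In (III), one may take $O$ to be a large ball with the critical set of $V_0$ removed.

**Theorem 2.** Let $M$ satisfy Assumption 1, with $d\ge3$ and $0<k<d$. Suppose that $M$ attracts every matrix in $\mathcal S$ of index $k$. Then at least one of the following holds:

1. $M$ attracts almost every matrix, of every index.
2. $M(H)=(-1)^k\mu\operatorname{adj}H$ with a scalar $\mu(H)>0$. This is Branin's flow, and it attracts every matrix in $\mathcal S$ whose index has the parity of $k$.
3. Alternative (III) holds.

In particular, every walker that selects index $k$ satisfies (III).

**Theorem 3.** Let $d\geq2$ and $0\le k\le d$. A walker that selects index $k$ and has no spurious trap for any potential exists if and only if $k\in\{0,d\}$ or $d=2$.

The proofs rest on a model in which the force is frozen. Put

$$\Phi(A)=-M(A)e,\qquad A\in\mathcal S.$$

For the potential $e\cdot x+\varepsilon^2U(x/\varepsilon)$ and $z=x/\varepsilon$, the velocity in (3.1) tends to $\Phi(\nabla^2U(z))$ as $\varepsilon\to0$.

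**Proposition 4.** Let $d\ge3$, and suppose that (I) and (II) both fail. Then there are $U\in C_c^\infty(B_1)$ and a compact smooth domain $D\subset B_{1/2}$ such that $\nabla^2U\in\mathcal S$ on $D$ and $\Phi(\nabla^2U)\cdot n<0$ on $\partial D$.

In Sections 4.2–4.4 we assume the hypotheses of Proposition 4 and prove it. The failure of (II) supplies contraction, and the failure of (I) allows a trajectory to close.

### 4.2. A contracting path of Hessians

Let $\Lambda_0\subset\Lambda$ be the set where $m$ is differentiable. It has full measure by Rademacher's theorem. For $i\ne l$ define

$$m_{il}=\frac{m_i-m_l}{\lambda_i-\lambda_l},\qquad \Delta_{il}=m_l\,\partial_im_i-m_i\,(\partial_im_l+m_{il}).$$

**Lemma 5.** There are $\lambda^0\in\Lambda_0$ and $i\neq l$ such that $\Delta_{il}(\lambda^0)\ne0$ and all components of $m(\lambda^0)$ are nonzero.

*Proof.* Otherwise all $\Delta_{il}$ vanish almost everywhere, by Assumption 1(c). Define an operator $L_i$ on vector functions by

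$$(L_if)_i=\partial_if_i,\qquad (L_if)_l=\partial_if_l+\frac{f_i-f_l}{\lambda_i-\lambda_l}\quad(l\ne i).$$

Then $L_im=(\partial_im_i/m_i)\,m$ almost everywhere.

As a function of $\lambda_i$ and $\lambda_l$, each $\sigma_q$ has the form $a+b(\lambda_i+\lambda_l)+c\lambda_i\lambda_l$. This gives $L_i\nabla\sigma_q=0$. The vectors $\nabla\sigma_1,\dots,\nabla\sigma_d$ form a basis at each point of $\Lambda$, because their determinant is the Vandermonde determinant up to sign.

Write $m=\sum_qc_q(\lambda)\nabla\sigma_q$, where $c$ is locally Lipschitz and nowhere zero. Then $L_im=\sum_q(\partial_ic_q)\nabla\sigma_q$, so $\partial_ic$ is parallel to $c$ almost everywhere. Hence $c/|c|$ is constant on the convex set $\Lambda$. This is (II), a contradiction. ∎

Fix $\lambda^0,i,l$ as in the lemma. The map $M$ is differentiable at every matrix with spectrum in $\Lambda_0$. In an eigenbasis, first-order perturbation theory gives

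$$M'[E]_{jj}=\sum_r\partial_rm_j\,E_{rr},\qquad M'[E]_{jr}=m_{jr}E_{jr}\quad(j\ne r). \tag{4.1}$$

A *Hessian path* is a $C^1$ map $t\mapsto A(t)\in\mathcal S$ on a compact interval or a circle, such that $\Phi(t):=\Phi(A(t))$ never vanishes and $\lambda(A(t))\in\Lambda_0$ for almost every $t$. A *control* for it is a continuous vector function $\zeta(t)\perp\Phi(t)$.

Put $\varphi=\Phi/|\Phi|^2$, and define a symmetric 3-tensor $S(t)$ by its cubic form

$$S(y,y,y)=3(\varphi\cdot y)\dot A(y,y)-3(\varphi\cdot y)^2\dot A(\Phi,y)+(\varphi\cdot y)^3\dot A(\Phi,\Phi)+(\zeta\cdot y)^3 .$$

Differentiating in the direction $\Phi$ shows that

$$S(\Phi,\cdot,\cdot)=\dot A. \tag{4.2}$$

Consider the linear equation

$$\dot y=B(t)y,\qquad B(t)y=\Phi'(A(t))\big[S(t)(y,\cdot,\cdot)\big]. \tag{4.3}$$

Its coefficients are bounded and measurable. By (4.2), $\Phi(t)$ is a solution. The solution operator therefore induces a map between the quotients $\mathbb R^d/\mathbb R\Phi$ at the two ends of the path. We call this map the *transport*.

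**Lemma 6.** There are a Hessian path with constant spectrum $\lambda^0$, stationary at its ends, and controls $\zeta_N$ vanishing at its ends, whose transports tend to zero as $N\to\infty$.

*Proof.* For $r\ge2$, a *move in direction $r$* conjugates a diagonal matrix by a rotation of the plane $\operatorname{span}(e_1,e_r)$. The angle increases from $0$ to $\pi/2$, with zero speed at both ends. The move exchanges the first and $r$th diagonal entries. Throughout it $\Phi\neq0$, because $M$ is invertible on matrices with spectrum $\lambda^0$.

The transpositions $(1\,r)$ generate all permutations. We can therefore concatenate moves so that, for each $r\geq2$, one designated move in direction $r$ exchanges $\lambda_i^0$ and $\lambda_l^0$.

During a move in direction $r$, the vector $\Phi$ lies in $\operatorname{span}(e_1,e_r)$. Let $\nu(t)$ be a continuous unit normal to $\Phi$ in this plane, and take $\zeta$ parallel to $\nu$. For $j\notin\{1,r\}$, the reflection of the $j$th coordinate fixes $e$, $A$, $\Phi$ and $S$, so it commutes with $B$. Thus (4.3) preserves the plane and each line $\mathbb Re_j$, and its action on these lines does not depend on $\zeta$. At the ends of the move, $\Phi$ is parallel to $e_1$ and $\nu=\pm e_r$. Consequently the transport is diagonal in the basis $e_2,\dots,e_d$ of $\mathbb R^d/\mathbb Re_1$.

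Write $\zeta=h^{1/3}\nu$. A solution in the plane satisfies

$$\frac{d}{dt}(\nu\cdot y)=(b_0+h\kappa)(\nu\cdot y),\qquad \kappa=\nu\cdot\Phi'(A)[\nu\nu^\top],$$

where $b_0(t)$ does not depend on $h$.

On a designated move, write $e=\cos\theta\,v_i+\sin\theta\,v_l$, where $v_i,v_l$ are unit eigenvectors. Up to sign,

$$\nu=|\Phi|^{-1}(m_l\sin\theta\,v_i-m_i\cos\theta\,v_l).$$

Substitution in (4.1) gives

$$\kappa=\mp\frac{\cos\theta\sin\theta}{|\Phi|^3}\Big(m_l^2\sin^2\theta\,\Delta_{il}-m_i^2\cos^2\theta\,\Delta_{li}\Big).$$

Since $m_l^2\Delta_{il}\ne0$, the continuous function $\kappa$ is not identically zero.

On each designated move take $h=-N\chi\kappa$, where $\chi$ is continuous, positive inside the move and zero at its ends. On the other moves take $h=0$. Each diagonal entry of the total transport is then a constant times $\exp(-N\int\chi\kappa^2)$, with the integral taken over the corresponding designated move. All entries tend to zero. ∎

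### 4.3. Closing the path

Along a trajectory of the frozen model, the position $z$, the gradient $\xi=\nabla U$ and the value $w=U$ must satisfy

$$\dot z=a\Phi,\qquad \dot\xi=aA\Phi,\qquad \dot w=\xi\cdot\dot z, \tag{4.4}$$

where the weight $a(t)>0$ is a change of time. We will choose $a$ so that all three quantities return to their initial values. The transport does not involve $a$.

Put $u(A)=(\Phi(A),A\Phi(A))\in\mathbb R^{2d}$. Let $K$ be the convex cone generated by all values of $u$, and let $K_0$ be the plane spanned by $(e,0)$ and $(0,e)$.

**Lemma 7.** The values of $u$ that lie in $K_0$ positively span $K_0$, and $K$ is a linear subspace.

*Proof.* If $e$ is the $j$th eigenvector of $A$, then $u(A)=-m_j(e,\lambda_je)$. If the vectors $m_j(\lambda)(1,\lambda_j)$ all lay in a closed half-plane, (I) would hold. So they positively span $\mathbb R^2$.

Let $R=\operatorname{diag}(1,-1,\dots,-1)$. Equivariance gives $u(A)+u(RAR)\in K_0\subset K$. Hence $-u(A)\in K$ for every $A$. ∎

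For a path $A(t)$ and a weight $b$, define the *action*

$$\mathcal A(b)=\iint_{s<t}b(s)b(t)\,\big(A(s)\Phi(s)\big)\cdot\Phi(t)\,ds\,dt .$$

This equals $\int\xi\cdot dz$ for the solution of (4.4) with weight $b$ and initial value $\xi=0$. The system (4.4) therefore closes exactly when $\int au=0$ and $\mathcal A(a)=0$.

By Lemma 7, there are nonzero values $u_1,\dots,u_{n_0}\in K_0$ and numbers $c_j>0$ such that the vectors $c_ju_j$ are the consecutive edges of a nondegenerate convex polygon. Number them so that $\oint\xi\cdot dz>0$ on this polygon. Taking the edges in reverse order changes the sign. Add further values $u_{n_0+1},\dots,u_n$ so that $u_1,\dots,u_n$ positively span $K$.

Given $\eta_0>0$, call an open interval $J$ a *positive zone* of a path if it contains distinct times $t_1,\dots,t_n$ with

$$|u(A(t_j))-u_j|<\eta_0,\qquad t_1<\dots<t_{n_0}.$$

A *negative zone* is defined with the reverse order. Below, a weight *in $J$* means a continuous function with compact support in $J$.

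**Lemma 8.** If $\eta_0$ is small enough, every zone $J$ has the following properties.

1. Every vector of $K$ equals $\int bu$ for some weight $b\ge0$ in $J$.
2. There is a weight $b\geq0$ in $J$ with $\int bu=0$ and $\mathcal A(b)\neq0$. The sign of $\mathcal A(b)$ is the sign of the zone.

*Proof.* Choose nonnegative bumps $\psi_j$ of mass one near $t_j$, with disjoint supports on which $|u-u_j|<\eta_0$. Put $\tilde u_j=\int\psi_ju$. For small $\eta_0$, the convex hull of the $\tilde u_j$ contains a fixed neighborhood of zero in $K$. So every $v\in K$ equals $\sum a_j\tilde u_j$ with $a_j\ge0$ and $\sum a_j\le C|v|$. This proves (1).

Apply this to $v=-\sum_{j\le n_0}c_j\tilde u_j=O(\eta_0)$, and set

$$b=\sum_{j\le n_0}c_j\psi_j+\sum_ja_j\psi_j.$$

Then $\int bu=0$, and $\mathcal A(b)$ differs by $O(\eta_0)$ from the action of the polygon. This proves (2). ∎

Fix such an $\eta_0$. Let $\mathbb T$ be a circle with base point $0$.

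**Lemma 9.** There is a closed Hessian path on $\mathbb T$, with a control, such that:

1. its transport over one period has norm less than $1/2$;
2. it has three disjoint zones $J_1,J_2,J_3$ avoiding the base point, of signs $+,+,-$;
3. on every closed arc of positive length, either $\Phi$ is a multiple of $e$ with constant sign, or the values of $\Phi$ span at least three dimensions.

*Proof.* Call $Q\operatorname{diag}(\lambda)Q^\top$ *good* if no coordinate of $Q^\top e$ is zero and almost every point of the segment $[\lambda^0,\lambda]$ belongs to $\Lambda_0$. Good matrices are dense in $\mathcal S$, by Fubini's theorem in polar coordinates about $\lambda^0$. Choose good matrices $A_j$ with $|u(A_j)-u_j|<\eta_0/2$.

Each $A_j$ can be visited from a matrix with spectrum $\lambda^0$ by keeping $Q$ fixed and moving the eigenvalues out and back along the segment. On this excursion $\Phi\ne0$, since $m\neq0$ and $Q^\top e$ has no zero coordinate. The matrices with spectrum $\lambda^0$ form a connected manifold on which $\Phi\neq0$, so we can join the excursions in any order.

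Start with the path of Lemma 6, append three rounds of excursions forming $J_1,J_2,J_3$, and return to the starting matrix. Give each piece zero velocity at its ends, and let the excursions have nonzero speed except at their ends and turning points. The result is a closed Hessian path. Use the control $\zeta_N$ on the first part and zero elsewhere. The transport on the remaining part does not depend on $N$, so (1) holds for large $N$. Fix this $N$.

To obtain (3), replace $A(t)$ by $Q(t)A(t)Q(t)^\top$, where $Q\in C^1(\mathbb T,SO(d))$ is close to the identity. Project the control onto the new $\Phi^\perp$. The eigenvalues do not change, and $M'$ transforms by conjugation. So the coefficients of (4.3) change uniformly little, and (1) and (2) persist.

If a symmetric matrix $M_0$ is not scalar, the vectors $QM_0Q^\top e$, $Q\in SO(d)$, span $\mathbb R^d$. Indeed, if $v$ is orthogonal to all of them, then $ev^\top+ve^\top$ is orthogonal to every conjugate of $M_0$. The traceless symmetric matrices form an irreducible representation of $SO(d)$, so $ev^\top+ve^\top$ is scalar. Its rank is at most $2<d$, and hence $v=0$.

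Now take an open arc with rational endpoints on which $M(A(t))$ is somewhere nonscalar, and choose three such times in it. The three corresponding vectors $\Phi$ depend analytically on the three rotations. By the preceding paragraph they are independent for some choice, and hence for an open dense set of choices. Thus an open dense set of paths $Q$ makes $\Phi$ span at least three dimensions on this arc. By Baire's theorem, one $Q$ near the identity does so for all these arcs.

On any remaining arc, $M(A(t))$ is scalar throughout. It is continuous and nonzero, so $\Phi$ is a multiple of $e$ with constant sign. ∎

**Lemma 10.** For the path of Lemma 9 there is a continuous weight $a>0$ on $\mathbb T$ such that $\int au=0$, $\mathcal A(a)=0$, and the closed curve $z_a(t)=\int_0^ta\Phi$ is embedded.

*Proof.* Define the smooth map

$$\mathcal C:C(\mathbb T)\to K\times\mathbb R,\qquad \mathcal C(a)=\Big(\int au,\ \mathcal A(a)\Big).$$

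*Step 1: closing.* By Lemma 8(1) there is $a_0\ge1$ with $\int a_0u=0$. Let $b_j$ be the weight in $J_j$ from Lemma 8(2). These weights have disjoint zones and satisfy $\int b_ju=0$, so their mixed terms in the action vanish:

$$\mathcal A\Big(a_0+\sum_j\tau_jb_j\Big)=\mathcal A(a_0)+\sum_{j=1}^3\big(\ell_j\tau_j+\mathcal A(b_j)\tau_j^2\big)$$

for certain constants $\ell_j$. The quadratic coefficients have signs $+,+,-$. Hence this expression has zeros with all three $\tau_j$ arbitrarily large. Choose one at which all three partial derivatives are nonzero, and call the resulting weight $a^*$.

Then $a^*\ge1$ and $\mathcal C(a^*)=0$. Moreover,

$$\mathcal C'(a^*)\text{ maps the weights in any single zone onto }K\times\mathbb R. \tag{4.5}$$

Indeed, these weights give all of $K$ in the first component, and $b_j$ changes only the second.

*Step 2: embedding.* Since $\Phi$ is continuous and nonzero, there is $r_0>0$ such that $z_a(s)\ne z_a(t)$ whenever $0<\operatorname{dist}(s,t)\le r_0$, for every positive weight with $\int au=0$. Let $Z$ be the compact set of pairs with $\operatorname{dist}(s,t)\ge r_0$ and $z_{a^*}(s)=z_{a^*}(t)$.

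Take $(s,t)\in Z$. Some zone contains neither $s$ nor $t$, so one of the two arcs between them, say $J$, is disjoint from that zone. We have $\int_Ja^*\Phi=0$. By Lemma 9(3), $\Phi$ spans at least three dimensions on $J$. Variations of the weight supported in $J$ therefore change $\int_Ja\Phi$ in three independent directions. By (4.5), each variation can be corrected inside the disjoint zone so that it lies in $\ker\mathcal C'(a^*)$. The correction does not affect $\int_Ja\Phi$.

By compactness, finitely many such variations suffice for all pairs near $Z$. Let $E$ be a finite-dimensional space of weights that contains them and on which $\mathcal C'(a^*)$ is surjective. Near $a^*$, the set

$$\mathcal N=\{a\in a^*+E:\mathcal C(a)=0\}$$

is a manifold of positive weights. The $C^1$ map $(a,s,t)\mapsto z_a(t)-z_a(s)$ on $\mathcal N\times\mathbb T^2$ has rank at least three near $\{a^*\}\times Z$. Its zero set there is covered by finitely many $C^1$ manifolds of dimension $\dim\mathcal N+2-3$. Their projections to $\mathcal N$ have measure zero.

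For $a$ close to $a^*$, every double point of $z_a$ lies near $Z$. So almost every such $a\in\mathcal N$ gives an embedded curve. ∎

### 4.4. Proof of Proposition 4

We use two classical results.

- *Whitney's extension theorem* [17]. Continuous jets of order three on a compact set are the jets of a $C^3$ function on $\mathbb R^d$, provided the Taylor remainder of the $j$th derivative between any two points is uniformly $o(|z-z'|^{3-j})$ for $0\le j\le3$.
- *The converse Lyapunov theorem* [13]. If a compact invariant set $\Gamma$ of a locally Lipschitz field $Y$ is asymptotically stable, then near $\Gamma$ there is a smooth $L\ge0$ with zero set $\Gamma$ and $Y\cdot\nabla L<0$ off $\Gamma$.

Take the path and weight from Lemmas 9 and 10. The solution $(z,\xi,w)$ of (4.4) starting from zero is periodic, and $\Gamma=z(\mathbb T)$ is an embedded regular $C^1$ curve. Put $T=S/a$. By (4.2) and (4.4),

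$$\dot w=\xi\cdot\dot z,\qquad \dot\xi=A\dot z,\qquad \dot A=T(\dot z,\cdot,\cdot).$$

Let $h=z(s)-z(t)$, so that $|h|$ is comparable to $\operatorname{dist}(s,t)$. Continuity of $T$ gives

$$A(s)-A(t)-T(t)(h,\cdot,\cdot)=o(|h|)$$

uniformly. Two successive integrations along the curve give remainders $o(|h|^2)$ for $\xi$ and $o(|h|^3)$ for $w$. Whitney's theorem provides $U\in C^3(\mathbb R^d)$ with jet $(w,\xi,A,T)$ along $\Gamma$.

The field $Y=\Phi(\nabla^2U)$ is locally Lipschitz near $\Gamma$. Since $\dot z=aY(z)$, the curve $\Gamma$ is a periodic orbit of $Y$. The field is differentiable at $z(t)$ for almost every $t$, and $a(t)Y'(z(t))=B(t)$.

The flow of $Y$ is differentiable along this orbit, with variational equation (4.3) in the parameter $t$. To see this, start at $z(0)+h$. The deviation $y_h$ from the orbit is $O(|h|)$ over one period, and it solves (4.3) up to an error $r_h(t)$. This error is $O(|h|)$ uniformly, and it is $o(|h|)$ for almost every $t$. Dominated convergence and Gronwall's inequality give the assertion.

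The return map to the hyperplane $z(0)+\Phi(0)^\perp$ is therefore differentiable at $z(0)$, and its derivative is the transport. By Lemma 9(1), it reduces small distances from $z(0)$ by a factor of at most $3/4$. Thus $\Gamma$ is asymptotically stable.

A small sublevel set of a Lyapunov function is a compact smooth domain $D$ with $\nabla^2U\in\mathcal S$ on $D$ and $Y\cdot n<0$ on $\partial D$. These conditions survive cutting off $U$ away from $D$ and mollifying it. Finally, replace $U(z)$ by $r^{-2}U(rz)$ and $D$ by $D/r$, with $r$ large. ∎

### 4.5. Proofs of the theorems

**Proof of Theorem 1.** Suppose that (I) and (II) fail, and take $U$ and $D$ from Proposition 4. Fix $\chi\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$.

Let $x_0\in O$, and put $g_0=\nabla V_0(x_0)$ and $H_0=\nabla^2V_0(x_0)$. Choose $R\in O(d)$ with $Re=g_0/|g_0|$. With $z=(x-x_0)/\varepsilon$, define

$$V(x)=V_0(x)+\varepsilon^2\Big[U(R^\top z)-\tfrac12\chi(z)\,z^\top H_0z\Big]. \tag{4.6}$$

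The perturbation is supported in $x_0+\varepsilon B_1$ and is $O(\varepsilon)$ in $C^1$. It creates no critical point when $\varepsilon$ is small. Its Hessian is bounded by $C(1+|H_0|)$, where $C$ depends only on $U$ and $\chi$.

Uniformly for $z\in RD$, as $\varepsilon\to0$,

$$\nabla V\to g_0,\qquad \nabla^2V\to R\,\nabla^2U(R^\top z)R^\top,\qquad X_V\to|g_0|\,R\,\Phi\big(\nabla^2U(R^\top z)\big).$$

So $x_0+\varepsilon RD$ is a trap for all small $\varepsilon$. It occupies the fraction $\vartheta=|D|/|B_1|$ of the ball.

By Vitali's covering theorem, finitely many disjoint closed balls of this kind, contained in $O$ and as small as we wish, cover at least half of its volume. Perform (4.6) in each. The complement of the resulting traps in $O$ is open and has volume at most $(1-\vartheta/2)|O|$. Repeat the construction in this complement, which leaves the earlier traps intact.

After $n$ rounds, with $(1-\vartheta/2)^n\le\delta$, the volume condition holds. Each round can be made smaller than $\eta/n$ in $C^1$. Each multiplies $1+\sup_O|\nabla^2V|$ by at most $1+C$. This proves (III) with $C_\delta=(1+C)^n$. ∎

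**Proof of Theorem 2.** We examine alternatives (I) and (II).

Suppose (I) holds. On matrices of index $k$, the sign of $m_i$ is that of $\lambda_i$. Since $0<k<d$, every nonzero real number is an eigenvalue of such a matrix. Hence $\gamma_0+\gamma_1s$ is nonnegative for $s>0$ and nonpositive for $s<0$. This forces $\gamma_0=0$ and $\gamma_1>0$. Thus $\lambda_im_i\ge0$ everywhere, and Assumption 1(c) makes all these inequalities strict almost everywhere. This is case 1.

Suppose (II) holds. The polynomial $f(\lambda_2,\dots,\lambda_d)=\partial_1P$ is symmetric and affine in each variable. By the symmetry of $P$, we have $\lambda_1f>0$ whenever the $\lambda_j$ are distinct and nonzero and exactly $k$ of them are negative, in any order.

Fix distinct nonzero $\lambda_3,\dots,\lambda_d$, exactly $k-1$ of them negative. For small $\lambda_2>0$, taking $\lambda_1<0$ gives $f<0$. For small $\lambda_2<0$, taking $\lambda_1>0$ gives $f>0$. So $f$ vanishes on an open part of the hyperplane $\lambda_2=0$, and $\lambda_2$ divides $f$. By symmetry, $f=c\,\lambda_2\cdots\lambda_d$, with $(-1)^kc>0$. This is case 2, in which $\lambda_im_i$ has the sign of $(-1)^k\det H$.

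In case 1 the walker attracts matrices of every index. In case 2 it attracts index $k-2$ if $k\ge2$, and index $3$ if $k=1$. In neither case does it select index $k$. ∎

**Proof of Theorem 3.** For $d\ge3$ and $0<k<d$, Theorem 2 gives spurious traps.

For $k=0$, take $M=I$. On the boundary of a trap, $\nabla V\cdot n>0$. The minimum of $V$ over the trap is therefore attained at an interior critical point. For $k=d$, take $M=-I$ and use the maximum.

For $d=2$ and $k=1$, take $M=-\operatorname{adj}H$. It satisfies Assumption 1 and attracts exactly the matrices with negative determinant. Kronecker's formula for the degree reads

$$\int_{\partial D}\frac{\operatorname{adj}(\nabla^2V)\nabla V\cdot n}{|\nabla V|^d}\,dS=|\mathbb S^{d-1}|\,\deg(\nabla V,D,0). \tag{4.7}$$

On the boundary of a trap the integrand has a strict sign. The degree is thus nonzero, and the trap contains a critical point. ∎

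**Remark 1.** Formula (4.7) holds in every dimension. So Branin's flow never has a spurious trap, and case 2 of Theorem 2 cannot be omitted.

## 5. Examples

### 5.1. Minimum-mode methods and their modifications

Let $d\ge3$ and $0<k<d$. Each rule below satisfies Assumption 1 and selects the stated index, so each satisfies (III).

- The rule $M=I-(\alpha+\beta)\Pi_k$ selects index $k$. For $\alpha+\beta=2$ it is GAD or high-index saddle dynamics with exact eigenvectors.
- The rule $m_i=\pm\prod_{j\ne i}|\lambda_j|$, with the minus sign for $i\le k$, selects index $k$. Up to speed, it is eigenvector following with Newton weights.
- The rule $M=-\lambda_1I+(\lambda_1-\lambda_2)\Pi_1$ selects index one and extends continuously to all symmetric matrices. It has none of the discontinuities used in [12]. For $d=2$ it equals $-\operatorname{adj}H$ and has no spurious traps.

### 5.2. Iterative proximal minimization

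**Corollary 11.** Let $d\ge3$, $0<k<d$, $\alpha+\beta>1$ and $p>2$. Let $V_0$ have bounded Hessian, and let $V$ be given by (III) for $M=I-(\alpha+\beta)\Pi_k$. There is $\rho_0$ such that, for all $\rho\ge\rho_0$, every sequence (2.1) that starts in one of the traps remains in it. Thus IPM fails to converge to a critical point from at least the fraction $1-\delta$ of $O$.

*Proof.* Let $D$ be one of the finitely many traps, and let $x\in D$. The vector $G=-X_V(x)$ is bounded and bounded away from zero on $D$. Since $V$ has bounded Hessian,

$$W(x+s;x)=W(x;x)+G\cdot s+r(s),\qquad |r(s)|\le C|s|^2,\quad|\nabla r(s)|\le C|s|.$$

A minimizing step $s$ exists. Comparison with $s=0$ gives $\rho|s|^p\le|G||s|+C|s|^2$, so $s\to0$ uniformly as $\rho\to\infty$. The first-order condition

$$G+\nabla r(s)+p\rho|s|^{p-2}s=0$$

then gives $s/|s|\to X_V/|X_V|$ uniformly on $D$.

Write $D=\{L\le0\}$ with a smooth defining function $L$. In a collar of $\partial D$ we have $\nabla L\cdot X_V/|X_V|\le-c<0$. For large $\rho$, steps from the collar therefore decrease $L$. Steps from the rest of $D$ are too short to leave it. ∎

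The same proof applies to the exact cubic regularization method of [3] when all its regularization parameters are sufficiently large. There $G=(I-2\Pi_k)\nabla V$, the remainder $r$ is quadratic, and $p=3$. The coordinatewise quartic penalty also considered in [8] is not rotation invariant and is not covered.

### 5.3. Rules that are nonlinear in the force

Consider $\dot x=F(\nabla V,\nabla^2V)$, where $F$ is $C^2$ on $\mathbb R^d\times\mathcal S$ and $F(Qg,QHQ^\top)=QF(g,H)$ for $Q\in O(d)$. Taking $Q=-I$ gives $F(0,H)=0$. Suppose that $d\geq3$, and that $M(H)=-\partial_gF(0,H)$ satisfies Assumption 1(c) and selects an index $0<k<d$.

Let $D$ be a spurious trap for $M$ and some $V$. For $V_\varepsilon(x)=\varepsilon^2V(x/\varepsilon)$, the velocity at $\varepsilon z$ is

$$F\big(\varepsilon\nabla V(z),\nabla^2V(z)\big)=\varepsilon X_V(z)+O(\varepsilon^2),\qquad z\in D.$$

Hence $\varepsilon D$ is a spurious trap for $F$ and $V_\varepsilon$ when $\varepsilon$ is small.

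## 6. Conclusion

We have proved a trichotomy for the memoryless isotropic dynamics of Assumption 1. Within this class and in dimension at least three, minima and maxima are the only indices that can be selected without spurious traps. For any other index, the traps can occupy nearly all of a bounded noncritical region after a $C^1$-small change of the landscape. No redesign of the proximal game whose small-step dynamics remains in this class can remove them.

The result concerns worst cases. The perturbations have bounded Hessians but are not small in $C^2$, and we make no claim about how often such traps occur in physical models. The theorems do not cover rules that use memory, third derivatives, several coupled points, or noise as in [11]. Whether a deterministic memoryless rule using higher derivatives can select an intermediate index without spurious traps remains open.

## References

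[1] F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.* 16 (1972).

[2] Y. Chen, K. Cui, J. Kim and W. Tang, First-order convergence to local minimax points, arXiv:2612.22308.

[3] Q. Du and B. Shi, A second-order method for locating critical points of prescribed index on energy landscapes, arXiv:2609.11038.

[4] W. E and X. Zhou, The gentlest ascent dynamics, *Nonlinearity* 24 (2011).

[5] W. Gao, J. Leng and X. Zhou, An iterative minimization formulation for saddle point search, *SIAM J. Numer. Anal.* 53 (2015).

[6] N. Gould, C. Ortner and D. Packwood, An efficient dimer method with preconditioning and linesearch, arXiv:1407.2817.

[7] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[8] S. Gu, H. Zhang and X. Zhou, Towards robust calculation of index-$k$ saddle point: iterative proximal-minimization and differential game model, arXiv:2212.08256.

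[9] S. Hart and A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, *Amer. Econ. Rev.* 93 (2003).

[10] G. Henkelman and H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, *J. Chem. Phys.* 111 (1999).

[11] L. Journel and P. Monmarché, Switched diffusion processes for non-convex optimization and saddle points search, arXiv:2303.13160.

[12] A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, *SIAM J. Numer. Anal.* 55 (2017), arXiv:1607.08875.

[13] F. W. Wilson, Smoothing derivatives of functions and applications, *Trans. Amer. Math. Soc.* 139 (1969).

[14] C. McMullen, Families of rational maps and iterative root-finding algorithms, *Ann. of Math.* 125 (1987).

[15] S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.* 3 (1976).

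[16] F. W. Wilson, On the minimal sets of non-singular vector fields, *Ann. of Math.* 84 (1966).

[17] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* 36 (1934).

[18] J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, *SIAM J. Sci. Comput.* 41 (2019).
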